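# A Simple Convergence Proof for the Fixed-Point Algorithm in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point algorithm FastICA recovers an independent component from a linear mixture. Hyvärinen's convergence theorem states that it converges locally at a quadratic rate, at a cubic rate for symmetric sources, and globally when the contrast is kurtosis. We derive all three statements from one Taylor formula in one scalar variable. The idea, borrowed from Stein's method, is to expand each coordinate of the update in its own source only. The resulting formula holds on the whole unit sphere, and no mixed moments or derivatives of the iteration map have to be computed. The formula also gives the consistency theorem for the contrast function, and a basin of attraction that does not depend on the dimension.

## 1 Introduction

In independent component analysis (ICA), one observes a vector $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an unknown invertible matrix and the sources $s_1,\dots,s_n$ are independent. The task is to find a vector $\mathbf w$ for which $\mathbf w^T\mathbf x$ is one of the sources, up to sign. For sphered data, a standard method is the iteration

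$$\mathbf w^+=E\{\mathbf x\,g(\mathbf w^T\mathbf x)\}-E\{g'(\mathbf w^T\mathbf x)\}\,\mathbf w,\qquad \mathbf w^*=\mathbf w^+/\|\mathbf w^+\|, \tag{1}$$

where $\mathbf w^*$ is the next iterate and $g$ is the derivative of a non-quadratic function $G$.

Hyvärinen and Oja [3] proved global convergence for $g(u)=u^3$. The general theorem is due to Hyvärinen [2, Section 4.2 and Appendix A.1], who expands (1) around a solution in all the remaining directions at once. Shen, Kleinsteuber and Hüper [5] gave a rigorous local analysis, including higher-order convergence, using fiber bundles to handle the sign changes of the iterates. The shortest earlier argument we know for the quadratic rate shows that the Jacobian of the iteration vanishes at a solution; see Wei [7, Section 3.3].

We do not expand around a solution. To evaluate the coordinate of the update that belongs to $s_i$, we remove $s_i$ from the sum $\mathbf w^T\mathbf x$ and expand around what is left. This leave-one-out device comes from Stein's method of normal approximation [6], and its higher-order form from Barbour [1]. Our contribution is the observation that it applies directly to each coordinate of (1) and yields the whole theorem. No result from the cited papers is assumed.

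The setting is fixed in Section 2. In Section 3 we state the theorem, derive the expansion, and compare the argument with earlier ones. Section 4 concludes. The complete convergence proof consists of Section 3.2 and Appendix A.1.

## 2 Data model and fixed-point algorithm

### 2.1 The algorithm in source coordinates

As in [2], the sources have zero mean and unit variance, and expectations are evaluated exactly. Let $n\ge2$. Since the data is sphered, $\mathbf A$ is orthogonal. Put $\mathbf z=\mathbf A^T\mathbf w$ and $y=\mathbf z^T\mathbf s$. Then $\|\mathbf z\|=1$, and (1) becomes

$$z_i^+=E\{s_i\,g(y)-z_i\,g'(y)\},\qquad \mathbf z^*=\mathbf z^+/\|\mathbf z^+\|. \tag{2}$$

The solutions are the coordinate vectors $\pm\mathbf e_j$, which correspond to the rows of $\pm\mathbf A^{-1}$. For local statements we number the sources so that $j=1$, and measure the error by

$$\varepsilon=\varepsilon(\mathbf z)=\Big(\sum_{i>1}z_i^2\Big)^{1/2}.$$

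The distance from $\mathbf z$ to the nearer of $\pm\mathbf e_1$ is $\sqrt{2-2|z_1|}$, which lies between $\varepsilon$ and $\sqrt2\,\varepsilon$. Thus $\varepsilon\to0$ means convergence up to sign.

### 2.2 Regularity of the nonlinearity

The smoothness and integrability needed to average a Taylor expansion are left implicit in [2]. We say that $(R_p)$ holds if $g$ has $p$ continuous derivatives and, for some finite $K$,

$$E\Big\{(1+\|\mathbf s\|)^{k+1}\max_{|u|\le\|\mathbf s\|}|g^{(k)}(u)|\Big\}\le K,\qquad k=0,\dots,p. \tag{3}$$

For bounded sources, (3) is automatic. It also holds if $|g^{(p)}(u)|=O(1+|u|^q)$ with $q\ge0$ and the sources have moments of order $p+q+1$. For the nonlinearities $\tanh(au)$, $u\exp(-au^2/2)$ and $u^3$ of [2], finite fourth moments suffice for every theorem below.

## 3 Analysis of the algorithm

### 3.1 Convergence

The model does not determine the sign of a source, so we read the non-degeneracy condition of [2] for both signs, as in [7]. Define

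$$\alpha_\pm=E\{\pm s_1\,g(\pm s_1)-g'(\pm s_1)\}. \tag{4}$$

In the usual case of an even $G$, the two signs give equivalent hypotheses in the following theorem.

**Theorem 1**

*(a) Assume $(R_2)$ and $\alpha_\pm\ne0$. From every starting point sufficiently close to $\pm\mathbf e_1$, the iteration (2) is well defined and converges to $\mathbf e_1$ up to sign, with $\varepsilon(\mathbf z^*)=O(\varepsilon(\mathbf z)^2)$.*

*(b) Assume in addition $(R_3)$, and that either $E\{g''(\pm s_1)\}=0$, or $E\{s_i^3\}=0$ for all $i>1$. Then $\varepsilon(\mathbf z^*)=O(\varepsilon(\mathbf z)^3)$. In particular, this holds if all the sources are symmetric, or if $s_1$ is symmetric and $G$ is even.*

*(c) Let $g(u)=u^3$, let the sources have finite fourth moments, and put $q_i=|\operatorname{kurt}(s_i)|\,z_i^2$. If one $q_j$ exceeds all the others at the starting point, the iteration converges cubically to $\mathbf e_j$ up to sign. If some kurtosis is non-zero, this covers every starting point outside a finite union of hyperplanes.*

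*If $\alpha_+>0$ and the iteration starts near $+\mathbf e_1$, only the hypotheses with the plus sign are needed in (a) and (b).*

The two provisos in this statement cannot be removed. If $\alpha_+<0$ and $\alpha_-=0$, the iteration sends $\mathbf e_1$ to $-\mathbf e_1$, where $\mathbf z^+=\mathbf 0$. In (c), the proof shows that the excluded starting points do not lead to a solution.

### 3.2 Expansion in a single source

Assume $(R_p)$ with $p\ge2$. Fix any unit vector $\mathbf z$ and any index $i$, and write

$$y=r_i+z_is_i,\qquad r_i=\sum_{j\ne i}z_js_j .$$

Then $r_i$ is independent of $s_i$. Taylor's formula for $g$ and $g'$ at the point $r_i$ gives

$$s_ig(y)-z_ig'(y)=\sum_{k=0}^{p-1}\frac{z_i^k}{k!}\,g^{(k)}(r_i)\,\big(s_i^{k+1}-ks_i^{k-1}\big)+\rho, \tag{5}$$

where the bracket is just $s_i$ for $k=0$, and

$$\rho=\frac{z_i^p}{p!}\Big(s_i^{p+1}g^{(p)}(\xi)-p\,s_i^{p-1}g^{(p)}(\eta)\Big)$$

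for some $\xi,\eta$ between $r_i$ and $y$. Since $|r_i|,|y|\le\|\mathbf s\|$, condition (3) shows that all terms are integrable and that $E|\rho|\le2K|z_i|^p$.

Now take expectations. By independence, each term of the sum factorizes. For $k=0,1,2,3$, the bracket has expectation

$$E\{s_i\}=0,\qquad E\{s_i^2-1\}=0,\qquad E\{s_i^3-2s_i\}=\operatorname{skew}(s_i),\qquad E\{s_i^4-3s_i^2\}=\operatorname{kurt}(s_i).$$

For $p=2,3,4$ respectively, (5) therefore reads

$$\boxed{\,|z_i^+|\le 2Kz_i^2\,} \tag{6}$$

$$z_i^+=\tfrac12\operatorname{skew}(s_i)\,E\{g''(r_i)\}\,z_i^2+O(|z_i|^3), \tag{7}$$

$$z_i^+=\tfrac12\operatorname{skew}(s_i)\,E\{g''(r_i)\}\,z_i^2+\tfrac16\operatorname{kurt}(s_i)\,E\{g'''(r_i)\}\,z_i^3+E\{\rho\}. \tag{8}$$

These three lines give parts (a), (b) and (c) of Theorem 1, in that order, as shown in Appendix A.1.

### 3.3 Consistency and basin of attraction

The bound (6) has two further consequences, which are not needed for Theorem 1. The first concerns the contrast function

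$$J_G=\big[E\{G(y)\}-E\{G(\nu)\}\big]^2,$$

where $\nu$ is standard Gaussian and $E\{G(\nu)\}$ is assumed finite. It is the consistency theorem [2, Theorem 1], which is obtained there by citing [4].

**Theorem 2** *Assume $(R_2)$, and put $\gamma=E\{G(s_1)\}-E\{G(\nu)\}$. If $\alpha_+\gamma>0$, then $\mathbf e_1$ is a strict local maximum of $J_G$ on the unit sphere.*

The second makes Theorem 1(a) explicit, with constants that do not involve $n$.

**Theorem 3** *Let $g$ be odd and twice continuously differentiable, with $|g'|,|g''|\le L$. Assume that $E|s_i|^3\le m$ for all $i$, and that $\alpha=\alpha_+\neq0$. If $\varepsilon(\mathbf z)\le|\alpha|/(9Lm)$, then*

$$\varepsilon(\mathbf z^*)\le\frac{3Lm}{|\alpha|}\,\varepsilon(\mathbf z)^2\le\frac{\varepsilon(\mathbf z)}{3}.$$

For $g=\tanh$, one can take $L=1$.

### 3.4 Properties of the proof

The argument is simpler than the earlier ones in the following respects.

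- **There are no mixed moments.** In [2], the increment is the sum $t=\sum_{j>1}z_js_j$. Its powers must be multiplied out, giving for example $E\{s_it^3\}=\operatorname{kurt}(s_i)z_i^3+3z_i\varepsilon^2$, and the cross terms must then be cancelled against the expansion of $g'$. This algebra, which is omitted in [2], leads to a local version of (8). In (5) the increment is the single term $z_is_i$, so cross terms never arise.

- **The iteration map is not differentiated.** The Jacobian calculation in [7] is short, but it concerns only part (a), and a rate also requires control of the Jacobian near the solution. Reaching (b) by that route takes the second derivative of the map as well. Here one keeps one more term of (5).

- **The local and global statements come from the same formula.** Derivatives at a solution do not by themselves give (c), whereas (5) holds on the whole sphere.

- **Sign changes need no construction.** The estimates involve only $\varepsilon$ and $|z_1^+|$. We need neither the fiber bundles of [5] nor the auxiliary iteration with $-G$ used in [7].

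## 4 Conclusions

Each coordinate of the FastICA update can be expanded in its own source. The constant term vanishes because that source has zero mean, and the linear term because it has unit variance. The next two terms carry its skewness and its kurtosis. These facts account for the quadratic, cubic and global convergence of the algorithm.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

**(a)** By (3) and dominated convergence, $z_1^+$ is continuous in $\mathbf z$. At $\pm\mathbf e_1$ it equals $\pm\alpha_\pm\ne0$. Hence there are $c,\delta>0$ such that $|z_1^+|\ge c$ whenever $\varepsilon\le\delta$. For such $\mathbf z$, (6) gives

$$\varepsilon(\mathbf z^*)\le\frac1c\sum_{i>1}|z_i^+|\le\frac{2K}{c}\,\varepsilon^2. \tag{9}$$

If initially $\varepsilon\le\min(\delta,c/(4K))$, the error is thus at least halved at every step, and (9) continues to apply.

**(b)** Let $\pm$ be the sign of $z_1$, and let $i>1$. By the Cauchy–Schwarz inequality,

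$$|r_i\mp s_1|\le\|\mathbf z\mp\mathbf e_1\|\,\|\mathbf s\|\le\sqrt2\,\varepsilon\,\|\mathbf s\|.$$

The mean value theorem and (3) then give $E\{g''(r_i)\}=E\{g''(\pm s_1)\}+O(\varepsilon)$. By hypothesis, $\operatorname{skew}(s_i)E\{g''(\pm s_1)\}=0$. Since $|z_i|\le\varepsilon$, (7) becomes $z_i^+=O(\varepsilon z_i^2)$, and the sum in (9) is $O(\varepsilon^3)$.

If $\alpha_+>0$, then $z_1^+>0$ near $\mathbf e_1$. Iterates starting there never change sign, so both arguments use only the plus sign.

**(c)** Here $(R_4)$ holds. In (8) we have $E\{g''(r_i)\}=6E\{r_i\}=0$, $g'''=6$ and $\rho=0$. Therefore

$$z_i^+=\operatorname{kurt}(s_i)\,z_i^3,\qquad\text{and so}\qquad q_i^*=q_i^3/\|\mathbf z^+\|^2. \tag{10}$$

We finish with the ratio argument of [3]. The largest value $q_j$ stays positive, so the iteration is well defined. Each ratio $q_i/q_j<1$ is cubed at every step, and hence $q_i\to0$ for $i\ne j$. This forces $z_i\to0$ if $\operatorname{kurt}(s_i)\ne0$; otherwise $z_i=0$ after one step. The rate is cubic by (b) applied to $s_j$, for which $\alpha_\pm=\operatorname{kurt}(s_j)\neq0$ and $E\{g''(\pm s_j)\}=0$.

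At an excluded starting point, either all the $q_i$ vanish or two of them tie for a positive maximum. If some kurtosis is non-zero, such points lie in finitely many hyperplanes. By (10), in the first case $\mathbf z^+=\mathbf 0$, and in the second the tie persists, so no solution is approached. ∎

### A.2 Proof of Theorem 2

Let $\mathbf v$ be a unit vector orthogonal to $\mathbf e_1$. Put $\mathbf z(\theta)=\mathbf e_1\cos\theta+\mathbf v\sin\theta$ and $H(\theta)=E\{G(\mathbf z(\theta)^T\mathbf s)\}$. By (3), we may differentiate under the expectation. Since $\mathbf z'(\theta)$ is orthogonal to $\mathbf z(\theta)$,

$$H'(\theta)=\mathbf z'(\theta)^TE\{\mathbf s\,g(y)\}=\mathbf z'(\theta)^T\mathbf z^+=-z_1^+\sin\theta+\mathbf v^T\mathbf z^+\cos\theta .$$

As $\theta\to0$, we have $z_1^+\to\alpha_+$ by continuity and $\mathbf v^T\mathbf z^+=O(\theta^2)$ by (6), both uniformly in $\mathbf v$. Integration gives $H(\theta)=H(0)-\frac12\alpha_+\theta^2+o(\theta^2)$. Hence $J_G=\gamma^2-\alpha_+\gamma\,\theta^2+o(\theta^2)$, uniformly in $\mathbf v$. ∎

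### A.3 Proof of Theorem 3

Since $g$ is odd, we may assume $z_1\ge0$. Take $p=2$ in (5). As $E|s_i|\le1\le m$, the formula for $\rho$ gives $|z_i^+|\le\frac32Lm\,z_i^2$. For the first coordinate,

$$z_1^+-\alpha=E\{s_1(g(y)-g(s_1))\}-z_1E\{g'(y)-g'(s_1)\}+(1-z_1)E\{g'(s_1)\}.$$

Because $E\{(y-s_1)^2\}=\|\mathbf z-\mathbf e_1\|^2$, each of the three terms is at most $L\|\mathbf z-\mathbf e_1\|$ in absolute value. Thus $|z_1^+-\alpha|\le3\sqrt2\,L\varepsilon\le|\alpha|/2$. The first inequality of (9), with $c=|\alpha|/2$, completes the proof. ∎
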